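# Sharp Continuity and Smoothness of Performance in Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lockett showed that the performance of a stochastic optimizer is continuous when it is scored on a fixed number of steps. That result leaves out expected runtime. In this paper the bound on the number of steps is removed, for arbitrary search domains and history-dependent optimizers. It is proven that a criterion settled at an almost surely finite stopping time is finite and continuous at an optimizer if and only if it is finite on a neighborhood of that optimizer. The size of the neighborhood then guarantees an explicit degree of smoothness, which is shown to be optimal. For example, expected runtime is continuously differentiable whenever it is finite on a ball of radius greater than 1/4, and the constant 1/4 cannot be lowered. Continuity is also established when the optimizer and the fitness function vary together, and an exact condition is given for continuity of the mean and distribution of an arbitrary measurable score.**

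## I. Introduction and Motivation

Tuning an evolutionary algorithm, or mixing several algorithms as in Lehre and Özcan [10], presumes that a small change of algorithm has a small effect on performance. Lockett [11] justified this presumption for criteria that depend on a fixed number of steps, within a framework developed in [13, 12]. Expected runtime is not such a criterion. As shown below, it can jump along a line of optimizers even while remaining bounded on that line.

Later and related work does not settle the question. Abate, Redig, and Tkachev [1] proved on Borel spaces that perturbing each step by $\delta$ in total variation moves the law of the first $m$ steps by at most $1-(1-\delta)^m$. This bound is sharp, but it tends to one as $m$ grows. For parameterized Markov chains, differentiability over random horizons has been obtained under exponential moments of the horizon by Glynn and L'Ecuyer [6] and under conditions including a second moment by Heidergott and Vázquez-Abad [8]. Rhee and Glynn [15] use absolute continuity and a pair of Lyapunov functions. All of these are sufficient conditions.

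This paper gives exact conditions, with no Markov property, absolute continuity, or higher moment assumed. The *margin* of a criterion is the distance from the given optimizer to the optimizers on which the criterion is infinite. The main result, Theorem 5.4, concerns a score settled at an almost surely finite stopping time $T$. Its mean, if finite, is continuous exactly when its margin is positive. If the score has margin $a>0$ and $T$ has margin $b>0$, then performance is smooth of every order below

$$S(a,b)=\min_{0<q<1-b}\frac{\log\big(\min\{1,q+a\}/q\big)}{\log\big(1/(q+b)\big)},\qquad S(a,1)=\infty. \tag{1}$$

Theorem 5.6 shows that order $S(a,b)$ itself can fail, for every $a$ and every $b<1$. Bounded, finitely determined criteria form the corner $a=b=1$. Theorem 5.2 lets the fitness function vary as well, and Theorem 5.7 treats all measurable scores.

The underlying fact is that finiteness of the mean on a ball forces higher moments at its center. The closest antecedent is in cryptography. Building on Haitner and Omri [7], Mahloujifar, Mahmoody, and Mohammed [14] showed that tampering with each step of a finite process with probability $\epsilon$ can raise the probability of an event from $\mu$ to $\mu^{1-\epsilon}$. Their idea of reweighting each step by a conditional expectation is used in Theorem 4.2. For the larger class of total variation perturbations, that theorem gives the optimal exponent, which is $1-e\epsilon+O(\epsilon^2)$.

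## II. Review of Optimizer Analysis

This section fixes the notation, which follows [11, 13] with minor simplifications.

### A. Formal Setting

The search domain $X$ is any nonempty measurable space, and $\mathcal T=\bigcup_{n\ge0}X^n$ is the set of histories. A one-step optimizer $\mathcal G$ assigns a distribution $\mathcal G[t,f]$ on $X$ to each history $t$ and fitness function $f$, measurably in $t$. Except in Section V-B, $f$ is fixed. An *optimizer* is then just a probability kernel $G[t]=\mathcal G[t,f]$.

For signed measures and signed kernels, put

$$\|\mu\|=\sup_A|\mu(A)|,\qquad \|\Delta\|=\sup_t\|\Delta[t]\|.$$

The ball $B_\epsilon(G)$ is the convex set of optimizers $H$ with $\|H-G\|\le\epsilon$. Membership is checked one history at a time, so members of a ball can be spliced together without leaving it. This is the rectangularity property of Epstein and Schneider [5].

The directions $c(H-H')$, with $c\ge0$ and $H,H'$ optimizers, form a normed vector space $\mathcal V$.

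*Definition 1:* Write $s>0$ as $s=k+\beta$, with $k$ an integer and $0<\beta\le1$. A real function on a convex set of optimizers is *$s$-smooth* if it has Fréchet derivatives up to order $k$ relative to that set, as bounded multilinear forms on $\mathcal V$, and its $k$th derivative is $\beta$-Hölder.

The same term is used for functions on an interval. Thus 1-smooth means Lipschitz, and $s$-smoothness with $s>k$ gives $k$ continuous derivatives.

### B. The Optimization Process

By the Ionescu Tulcea theorem, $G$ generates a process $Z=(Z_n)_{n\ge1}$ with law $\mathbb P_G$ and expectation $\mathbb E_G$. The first $m$ points are written $Z_1^m$. The expectation for the process started from history $t$ is written $\mathbb E_G[\,\cdot\mid t]$. It is defined for every $t$ and is measurable in $t$.

Let $G\oplus_mH$ follow $G$ for $m$ steps and $H$ thereafter. For measurable $u:X^{\mathbb N}\to[0,1]$, telescoping gives

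$$\mathbb E_Hu-\mathbb E_{G\oplus_mH}u=\sum_{k=0}^{m-1}\mathbb E_G\int \mathbb E_H[u\mid Z_1^kx]\,(H-G)[Z_1^k](dx). \tag{2}$$

The inner integral is at most $\|H[Z_1^k]-G[Z_1^k]\|$ in absolute value. This yields the known linear bound [1]

$$\|\mathbb P_H-\mathbb P_{G\oplus_mH}\|\le m\|H-G\|. \tag{3}$$

## III. Performance Criteria

This section describes the criteria under study and the quantity that governs their continuity.

### A. Definition of Performance

*Definition 2:* A *score* is a measurable function $h:X^{\mathbb N}\to[0,\infty]$, and its performance criterion is $\phi(G)=\mathbb E_Gh$. The score is:

- *finitely determined* if it depends on a fixed finite number of coordinates;
- *stopped at* a stopping time $T\ge1$ if, for each $n$, $h1_{\{T\le n\}}$ depends only on the first $n$ coordinates;
- *prefix-continuous* at $z$ if $h(z')\to h(z)$ as the length of the common prefix of $z'$ and $z$ tends to infinity.

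Scores are called kernels in [11]. A score stopped at $T$ is prefix-continuous wherever $T<\infty$.

Let $f$ be measurable and bounded below, and put $e_f=f-\inf f$. The four families of criteria in [11] are based on the following scores:

1. the runtime $\tau_\theta=\min\{n:e_f(Z_n)\le\theta\}$;
2. the success indicator $1_{\{\tau_\theta<\infty\}}$;
3. the stopped error $\min_{k\le T}e_f(Z_k)$, taken to be zero if $T=\infty$;
4. the weighted error $\sum_nw_n\min_{k\le n}e_f(Z_k)$, with $w_n\ge0$.

The first three are stopped scores. The fourth is prefix-continuous everywhere if $\sum w_n<\infty$, because its values on two paths with a common prefix $z_1^m$ differ by at most $e_f(z_1)\sum_{n>m}w_n$.

### B. Two Discontinuous Criteria

Theorems 5.3 and 5.8 of [11] assume only that the expectations along the sequence and at its limit are finite. For unbounded scores they need a further hypothesis. Take $X=\{0,1,2,\dots\}$, $h=Z_1$, $G=\delta_0$, and $G_n=(1-\frac1n)\delta_0+\frac1n\delta_n$. Then $G_n\to G$, but $\phi(G_n)=1$ and $\phi(G)=0$.

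Runtime can be discontinuous even on $X=\{0,1,2\}$. Let $\tau$ be the time of the first 0. Until a 2 has appeared, let $G$ be uniform on $\{0,1\}$ and $N$ uniform on $\{0,2\}$. If the first 2 appears at step $n$, both propose 2 through step $n+2^n-1$ and 0 afterwards. For $G_\alpha=(1-\alpha)G+\alpha N$, conditioning on the first symbol other than 1 gives

$$\mathbb E_{G_\alpha}\tau=\frac2{1+\alpha}+\sum_{n\ge1}\Big(\frac{1-\alpha}2\Big)^{n-1}\frac\alpha2\,2^n=\frac2{1+\alpha}+1_{\{\alpha>0\}}.$$

Expected runtime is bounded on the line, and $\tau$ is geometric under $G$. Nevertheless there is a jump at $G$.

### C. The Margin

*Definition 3:* Let $M_\epsilon(h;G)=\sup_{H\in B_\epsilon(G)}\mathbb E_Hh$. The *margin* $\rho(h;G)$ is the supremum of those $\epsilon\in(0,1]$ for which $\mathbb E_Hh<\infty$ for every $H\in B_\epsilon(G)$. It is zero if there is no such $\epsilon$.

If a score $u$ depends on the first $n$ coordinates, then

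$$\epsilon^n\sup u\le M_\epsilon(u;G). \tag{4}$$

To see this, fix $t\in X^n$. At each step $j\le n$, propose $t_j$ with probability $\epsilon$ and follow $G$ otherwise.

For $p>1$ put

$$\epsilon_p=\max_{y\ge0}(y-y^p)=(p-1)p^{-p/(p-1)}.$$

This quantity increases continuously and strictly from 0 to 1. Its inverse is written $p(\epsilon)$, with $p(1)=\infty$.

For $a\in(0,1]$ put $g_a(0)=0$ and $g_a(q)=\min\{1,q+a\}$ for $q>0$. When $0<b<1$, the ratio in (1) is positive and tends to infinity at both ends of its interval, so the minimum is attained and positive. For $s>0$, the inequality $s\le S(a,b)$ is equivalent to

$$q\le g_a(q)\,g_b(q)^s\qquad\text{for all }q\in[0,1]. \tag{5}$$

When $a=b=r$, condition (5) says that $q^{1/(1+s)}-q\le r$ for all $q$. Hence

$$S(r,r)=p(r)-1. \tag{6}$$

*Lemma 3.1:* If $0<s<S(a,b)$, then $s\le S(a-\eta,b-\eta)$ for all sufficiently small $\eta>0$.

*Proof:* Take $\eta\le\min\{a,b\}/2$. Condition (5) for the reduced parameters holds when $q\le(a/2)(b/2)^s$ and when $q\ge1-b/2$. On the compact interval between these values it is strict at $\eta=0$. For $q<1-b$ this is because $s<S(a,b)$, and otherwise it is because $g_a(q)>q$. Uniform continuity completes the proof. ∎

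## IV. Performance Properties

This section derives four estimates from the behavior of a criterion on a ball.

### A. Uniform Boundedness

The first proof uses Kuhn's conversion of a mixed strategy into a behavior strategy [9].

*Theorem 4.1:* If $0<\epsilon<\rho(h;G)$, then $M_\epsilon(h;G)<\infty$.

*Proof:* Otherwise choose $H_k\in B_\epsilon(G)$ with $\mathbb E_{H_k}h\ge2^k$, and let $P=\sum_{k\ge1}2^{-k}\mathbb P_{H_k}$. Let a superscript $n$ denote the marginal on $X^n$. On $X^n$, let $w_k$ be the density of $2^{-k}\mathbb P^n_{H_k}$ with respect to $P^n$. After modification on a null set, these weights are nonnegative and sum to one everywhere.

The optimizer $H[t]=\sum_kw_k(t)H_k[t]$ lies in $B_\epsilon(G)$, and

$$P^n(dt)H[t](dx)=\sum_k2^{-k}\mathbb P^n_{H_k}(dt)H_k[t](dx)=P^{n+1}(dt,dx).$$

Therefore $\mathbb P_H=P$ and $\mathbb E_Hh=\infty$, a contradiction. ∎

### B. Higher Moments

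*Theorem 4.2:* For every score $h$, optimizer $G$, and $p>1$,

$$(\mathbb E_Gh^p)^{1/p}\le M_{\epsilon_p}(h;G).$$

*Proof:* It suffices to treat $(h\wedge L)+c$ and then let $c\downarrow0$ and $L\uparrow\infty$. So assume that $h$ is bounded above and away from zero, and rescale so that $\mathbb E_Gh^p=1$. Put

$$\gamma=1-1/p,\qquad w(t)=\mathbb E_G[h^p\mid t],\qquad R(t,x)=w(tx)/w(t).$$

Then $\int R\,dG[t]=1$, and Jensen's inequality gives $\int R^\gamma dG[t]\le1$. Define

$$\lambda(t)=\frac{\int(1-R^\gamma)\,dG[t]}{\int(1-R^\gamma)_+\,dG[t]}\in[0,1],\qquad D=R^\gamma+\lambda(1-R^\gamma)_+,$$

with $0/0=0$. Then $H[t](dx)=D(t,x)G[t](dx)$ is an optimizer. With $y=R^{-1/p}$,

$$(D-1)_+=(R^\gamma-1)_+=R\,(y-y^p)_+\le\epsilon_pR.$$

Integrating shows that $H\in B_{\epsilon_p}(G)$.

Since $D\ge R^\gamma$, the density of $\mathbb P_H$ with respect to $\mathbb P_G$ on the first $n$ coordinates is at least $w(Z_1^n)^\gamma$. The bounded martingale $w(Z_1^n)$ converges $\mathbb P_G$-a.s. to $h^p$. Hence

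$$\mathbb P_H(A)\ge\mathbb E_G[1_Ah^{p-1}]$$

for every finitely determined event $A$. The monotone class theorem extends this inequality to all events. It follows that $\mathbb E_Hh\ge\mathbb E_Gh^p=1$. ∎

### C. Mixed Moments

The optimal exponent requires the score and its stopping time to be treated together. The next proof uses the Choquet integral of a distorted probability [3].

*Theorem 4.3:* Let $0<s\le S(a,b)$. For all bounded, finitely determined scores $u$ and $v$,

$$\mathbb E_G[uv^s]\le M_a(u;G)\,M_b(v;G)^s.$$

*Proof:* First consider a single probability measure $P$. For bounded $Y\ge0$ let $C_a(Y)=\int_0^\infty g_a(P(Y>y))\,dy$. The claim for one step is that, for bounded $Y,W\ge0$,

$$\mathbb E[YW^s]\le C_a(Y)\,C_b(W)^s. \tag{7}$$

Since $Y=\int_0^\infty1_{\{Y>y\}}dy$, it suffices to take $Y=1_A$ with $q=P(A)>0$. Put $q_w=P(W>w)$.

If $s\ge1$, then Minkowski's inequality, (5), and the monotonicity of $g_a$ and $g_b$ give

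$$\|1_AW\|_s\le\int_0^\infty(q\wedge q_w)^{1/s}dw\le g_a(q)^{1/s}\int_0^\infty g_b(q_w)\,dw,$$

which is (7).

If $s<1$, note that $g_b$ is nondecreasing and $g_b(y)/y$ is nonincreasing. Thus $(q\wedge q_w)/q\le g_b(q_w)/g_b(q)$. Jensen's inequality and (5) give

$$\mathbb E[1_AW^s]\le q\Big(\frac1q\int_0^\infty(q\wedge q_w)\,dw\Big)^s\le\frac{q}{g_b(q)^s}C_b(W)^s\le g_a(q)C_b(W)^s.$$

Now induct on the number $m$ of coordinates on which $u$ and $v$ depend. The case $m=0$ is trivial. By monotone approximation from below, $u$ and $v$ may be assumed to take finitely many values. For $t\in X^{m-1}$, let $u'(t)=C_a(u(t,\cdot))$ and $v'(t)=C_b(v(t,\cdot))$, both computed under $G[t]$. These functions are bounded and measurable. By (7) and the induction hypothesis,

$$\mathbb E_G[uv^s]\le\mathbb E_G[u'(v')^s]\le M_a(u';G)\,M_b(v';G)^s.$$

It remains to show that $M_a(u';G)\le M_a(u;G)$, the argument for $v$ being identical. Let $y_1>\dots>y_k$ be the values of $u$. Put $q_0=0$ and $q_j=G[t](u(t,\cdot)\ge y_j)$. Let $Q[t]$ have density

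$$\frac{g_a(q_j)-g_a(q_{j-1})}{q_j-q_{j-1}}\quad\text{on }\{u(t,\cdot)=y_j\}$$

with respect to $G[t]$, where $0/0=0$. This is a probability kernel, and $\int u(t,x)Q[t](dx)=u'(t)$. The first level set of positive mass gains at most $a$, and no other level set gains mass. Hence $\|Q[t]-G[t]\|\le a$.

Given $H\in B_a(G)$, replace its $m$th step by $Q$. The resulting optimizer lies in $B_a(G)$, and its mean of $u$ equals $\mathbb E_Hu'$. ∎

### D. Derivatives of Finitely Determined Criteria

*Theorem 4.4:* Let $u$ be a bounded score depending on the first $n$ coordinates. Then $\pi(K)=\mathbb E_Ku$ is a continuous polynomial in the optimizer $K$. For $j\ge0$ and $0<\eta\le1$,

$$\|D^j\pi(K)\|\le(2n/\eta)^jM_\eta(u;K).$$

*Proof:* The function $\pi$ is the diagonal of the bounded multilinear form

$$\Lambda(K_1,\dots,K_n)=\int u(z)\,K_1[\emptyset](dz_1)\cdots K_n[z_1^{n-1}](dz_n)$$

on the linear span of the optimizers. Thus $D^j\pi(K)[\Delta_1,\dots,\Delta_j]$ is a sum of at most $n^j$ terms. Each places the directions in distinct slots of $\Lambda$ and $K$ in the other slots. Fix one term and call it $L(\Delta_1,\dots,\Delta_j)$.

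In any one argument,

$$|L(\dots,\Delta,\dots)|\le\|\Delta\|\sup_{N,N'}|L(\dots,N-N',\dots)|, \tag{8}$$

where $N$ and $N'$ range over optimizers. To prove this, fix the other arguments. The form becomes $\int\mu(dt)\int Y(t,x)\Delta[t](dx)$, with $\mu$ a finite signed measure and $Y$ bounded and measurable. Write $\Delta=c(H-H')$ and $\bar H=(H+H')/2$. Let $o(t)$ be the essential supremum of $Y(t,\cdot)$ minus its essential infimum, under $\bar H[t]$. The inner integral is at most $\|\Delta\|\,o(t)$ in absolute value.

Let $\sigma(t)=\pm1$ be the sign in a Hahn decomposition of $\mu$. On histories of the relevant length, let $N_\lambda[t]$ be the probability measure proportional to $e^{\lambda\sigma(t)Y(t,x)}\bar H[t](dx)$. As $\lambda\to\infty$,

$$\int Y(t,x)\,(N_\lambda-N_{-\lambda})[t](dx)\to\sigma(t)o(t)$$

boundedly. So $o$ is measurable, and the supremum in (8) is at least $\int o\,d|\mu|$. This proves (8).

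Apply (8) to each argument in turn. Then write $N-N'=\eta^{-1}(K^N-K^{N'})$, where $K^N=(1-\eta)K+\eta N\in B_\eta(K)$. Expanding produces $2^j$ terms of the form $\pm\eta^{-j}\mathbb E_Hu$ with $H\in B_\eta(K)$. Therefore $\|L\|\le(2/\eta)^jM_\eta(u;K)$. ∎

## V. Continuity of Performance

The estimates above are now applied to the process, to changes of objective, and to changes of optimizer.

### A. Continuity of the Optimization Process

Say that $G_n\to G$ *along the process* if $\|G_n[Z_1^k]-G[Z_1^k]\|\to0$ $\mathbb P_G$-a.s. for each $k$. This holds if $\|G_n-G\|\to0$. It also holds for $G_n=\mathcal G[\cdot,f_n]$ when $f_n\to f$ and $\mathcal G$ is almost surely continuous in objectives in the sense of [11].

*Lemma 5.1:* If $G_n\to G$ along the process, then there are $m_n\to\infty$ with $\|\mathbb P_{G_n}-\mathbb P_{G\oplus_{m_n}G_n}\|\to0$.

*Proof:* Fix $m$, and choose events $A_n$ that attain $\|\mathbb P_{G_n}-\mathbb P_{G\oplus_mG_n}\|$ to within $1/n$. Apply (2) with $H=G_n$ and $u=1_{A_n}$. Each of the $m$ terms tends to zero by dominated convergence. A diagonal choice of $m_n$ completes the proof. ∎

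### B. Performance Continuity in Objectives

A change of objective alters both the optimizer and the score. Say that $h_n\to h$ *along prefixes* at $z$ if $h_n(z^{(n)})\to h(z)$ whenever the length of the common prefix of $z^{(n)}$ and $z$ tends to infinity.

*Theorem 5.2:* Let $G_n\to G$ along the process, and let $h_n\to h$ along prefixes $\mathbb P_G$-a.s. Then the law of $h_n$ under $G_n$ converges weakly on $[0,\infty]$ to the law of $h$ under $G$. If in addition

$$\limsup_nM_\epsilon(h_n;G_n)<\infty\quad\text{for some }\epsilon>0, \tag{9}$$

then $\mathbb E_{G_n}h_n\to\mathbb E_Gh<\infty$.

*Proof:* Let $\Phi:[0,\infty]\to[0,1]$ be continuous, and take $m_n$ from Lemma 5.1. For almost every $z$, the supremum of $|\Phi(h_n(z'))-\Phi(h(z))|$ over continuations $z'$ of $z_1^{m_n}$ tends to zero. Hence $\mathbb E_{G_n}[\Phi(h_n)\mid z_1^{m_n}]\to\Phi(h(z))$. Integrating under $\mathbb P_G$ gives

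$$\mathbb E_{G\oplus_{m_n}G_n}\Phi(h_n)\to\mathbb E_G\Phi(h).$$

Weak convergence follows from Lemma 5.1.

Under (9), Theorem 4.2 bounds $\mathbb E_{G_n}h_n^p$ uniformly for large $n$, for some $p>1$. These laws are therefore uniformly integrable, and their means converge. ∎

*Corollary 5.3:* Let $f_n\to f$ uniformly, and let $G_n=\mathcal G_n[\cdot,f_n]$ converge to $G=\mathcal G[\cdot,f]$ along the process. Under (9), performance converges for each of the following scores:

1. runtime, if $\mathbb P_G$-a.s. $\tau_\theta<\infty$ and $e_f(Z_{\tau_\theta})<\theta$;
2. stopped error, if $T$ does not depend on the objective and is $\mathbb P_G$-a.s. finite;
3. weighted error with summable weights.

For runtime, (9) holds if $\|G_n-G\|\to0$ and $\rho(\tau_{\theta'};G)>0$ for some $\theta'<\theta$.

*Proof:* The errors $e_{f_n}$ converge uniformly to $e_f$. In the first case, the hitting time is almost surely decided by finitely many strict inequalities, which persist for large $n$. In the other cases, $h_n\to h$ uniformly and $h$ is almost surely prefix-continuous. So Theorem 5.2 applies.

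For the last assertion, let $\epsilon=\rho(\tau_{\theta'};G)/3$. For large $n$, the runtime to accuracy $\theta$ on $f_n$ is at most the runtime to accuracy $\theta'$ on $f$, and $B_\epsilon(G_n)\subseteq B_{2\epsilon}(G)$. Apply Theorem 4.1. ∎

### C. Continuity and Smoothness in Optimizers

The main result can now be proven.

*Theorem 5.4:* Let $\phi$ have score $h$, and suppose that $\phi(G)<\infty$.

(i) Suppose that $h$ is prefix-continuous $\mathbb P_G$-a.s., as it is when stopped at a $\mathbb P_G$-a.s. finite time. Then $\phi$ is continuous at $G$ if and only if $\rho(h;G)>0$.

(ii) Suppose that $h$ is stopped at $T$, with $\rho(h;G)\ge a>0$ and $\rho(T;G)\ge b>0$. Then for every $0<s<S(a,b)$, $\phi$ is $s$-smooth on some ball around $G$.

*Proof:* (i) Continuity at a point of finite value implies finiteness nearby. Conversely, let $\epsilon=\rho(h;G)/3>0$ and $G_n\to G$. Eventually $B_\epsilon(G_n)\subseteq B_{2\epsilon}(G)$, so Theorem 4.1 gives (9) with $h_n=h$. Theorem 5.2 then applies.

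(ii) Fix $s<s'<S(a,b)$. By Lemma 3.1, choose $\eta>0$ with $3\eta<\min\{a,b\}$ and $s'\le S(a-3\eta,b-3\eta)$. By Theorem 4.1, the quantities

$$U=M_{a-\eta}(h;G),\qquad V=M_{b-\eta}(T;G)$$

are finite. For $i\ge0$ put

$$u_i=h\,1_{\{2^{i-1}<T\le2^i\}},\qquad\pi_i(K)=\mathbb E_Ku_i.$$

The score $u_i$ depends on the first $2^i$ coordinates, and it is bounded by (4).

Let $K\in B_{2\eta}(G)$. Then $\mathbb E_KT<\infty$, so $\phi(K)=\sum_i\pi_i(K)$. Also $B_{a-3\eta}(K)\subseteq B_{a-\eta}(G)$, and likewise for $b$. Theorem 4.3, applied at $K$, gives

$$\pi_i(K)\le2^{-(i-1)s'}\,\mathbb E_K\big[u_i\,(T\wedge2^i)^{s'}\big]\le2^{-(i-1)s'}UV^{s'}.$$

For $K\in B_\eta(G)$, the same bound therefore holds for $M_\eta(u_i;K)$. By Theorem 4.4,

$$\sup_{K\in B_\eta(G)}\|D^j\pi_i(K)\|\le C_j\,2^{i(j-s')}, \tag{10}$$

with $C_j$ independent of $i$.

The remaining step is Bernstein's dyadic argument from approximation theory [4]. Write $s=k+\beta$ as in Definition 1. By (10), the series $\sum_iD^j\pi_i$ converges uniformly on the convex set $B_\eta(G)$ for each $j\le k$. The mean value inequality then justifies termwise differentiation up to order $k$.

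For $K,K'\in B_\eta(G)$ at distance $d$, use (10) with $j=k$ and $j=k+1$ to obtain

$$\|D^k\phi(K)-D^k\phi(K')\|\le C\sum_i2^{i(k-s')}\min\{1,2^id\}\le Cd^\beta\sum_i2^{i(s-s')}.$$

The last series converges because $s<s'$. ∎

By (4) and Theorem 4.1, a finitely determined score has positive margin exactly when it is bounded. This identifies the hypothesis missing in the first example of Section III-B.

Part (i) also settles success probability when the target set is nonempty. It is continuous at $G$ exactly when it equals one there. Indeed, mixing $G$ with an arbitrarily small point mass on the target makes success certain.

*Corollary 5.5:* Suppose that $\mathbb E_G\tau_\theta<\infty$, and let $r=\rho(\tau_\theta;G)$.

If $r=0$, there are optimizers $H_n\to G$ whose expected runtimes are finite and tend to infinity.

If $r>0$, expected runtime is $s$-smooth near $G$ for every $0<s<p(r)-1$. In particular, it is $k$ times continuously differentiable near $G$ whenever

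$$r>k\,(k+1)^{-(k+1)/k}. \tag{11}$$

*Proof:* The second claim is Theorem 5.4 with $h=T=\tau_\theta$, combined with (6). The right side of (11) is $\epsilon_{k+1}$.

For the first claim, choose $H\in B_{1/n}(G)$ with infinite expected runtime, and choose $m$ with $\mathbb E_H[\tau_\theta\wedge m]\ge n$. Let $H_n$ follow $H$, except that each step after the $m$th proposes a fixed target point with probability $1/n$. Then $\|H_n-G\|\le2/n$ and $n\le\mathbb E_{H_n}\tau_\theta\le m+n$. ∎

For $k=1,2,3$, the thresholds in (11) are $1/4$, $0.384\ldots$, and $0.472\ldots$.

### D. Optimality of the Exponent

The exponent cannot be improved, even on a three-point domain and along a single line of optimizers.

*Theorem 5.6:* Let $X=\{0,1,2\}$, $0<a\le1$, and $0<b<1$. There are optimizers $G,N$ and a score $h$ stopped at a time $T$ such that $\rho(h;G)\ge a$, $\rho(T;G)=b$, and

$$\alpha\mapsto\phi\big((1-\alpha)G+\alpha N\big)$$

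is not $S(a,b)$-smooth on any interval $[0,\eta]$. When $a=b$, both $h$ and $T$ can be taken to be the runtime.

*Proof:* Let $q$ attain the minimum in (1), and put

$$S=S(a,b),\qquad\lambda=1/(q+b)>1,\qquad L_k=\lceil(k+1)\lambda^k\rceil.$$

Then $q/g_a(q)=\lambda^{-S}$.

Let $J$ be the number of initial 1s in the path. While the history contains only 1s, $G$ proposes 1 with probability $q$ and 2 otherwise. After step $J+1$ it proposes 2 for a waiting period of $L_J$ steps, and then proposes 0 forever. The optimizer $N$ is the same, except that it proposes 0 during the waiting period. Write $G_\alpha=(1-\alpha)G+\alpha N$.

Let $T=J+1+L_J$, with $T=\infty$ if $J=\infty$. Let $h=g_a(q)^{-J}$ if $J<\infty$ and the waiting period contains only 2s, and let $h=0$ otherwise.

For $H\in B_\epsilon(G)$, it holds that $\mathbb P_H(J\ge k)\le(q+\epsilon)^k$. Thus $\mathbb E_HT<\infty$ when $\epsilon<b$. Raising the probability of each initial 1 to $q+b$ makes the mean of $T$ infinite, so $\rho(T;G)=b$. If $q+a<1$, the same tail bound gives $\rho(h;G)\ge a$. Otherwise $h\le1$, and its margin is one.

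Along the line,

$$F(\alpha)=\phi(G_\alpha)=(1-q)\sum_{k\ge0}\lambda^{-kS}(1-\alpha)^{L_k}.$$

Let $m=\lceil S\rceil$. For $m\alpha\le1$, define the finite difference

$$\nabla_\alpha F=\sum_{j=0}^m(-1)^j\binom mjF(j\alpha).$$

An $S$-smooth function has $\nabla_\alpha F=O(\alpha^S)$, since this quantity is, up to sign, an integral over $[0,\alpha]^{m-1}$ of first differences of $F^{(m-1)}$.

Each power $(1-\alpha)^n$ has a nonnegative difference, because $(-1)^m$ times its $m$th derivative is nonnegative on $[0,1]$. Take $\alpha=1/L_k$ and keep only the $k$th term of $F$. Since

$$\sum_{j=0}^m(-1)^j\binom mj(1-j/L_k)^{L_k}\to(1-e^{-1})^m,$$

there is $c>0$ such that, for large $k$,

$$\nabla_\alpha F\ge c\lambda^{-kS}\ge c\,(k+1)^S\alpha^S. \tag{12}$$

So $F$ is not $S$-smooth near zero.

Now let $a=b$, so that $q=\lambda^{-S-1}$. Let $\tau$ be the time of the first 0, which is the runtime for $f=1_{\{1,2\}}$ and $\theta=1/2$. For $H\in B_\epsilon(G)$ with $\epsilon<b$, it holds that $\mathbb E_H\tau\le\mathbb E_HT+1/(1-\epsilon)$. Under the optimizer that uses $q+b$ in place of $q$, $\tau=T+1$. Hence $\rho(\tau;G)=b$. Moreover,

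$$\mathbb E_{G_\alpha}\tau=\frac1{1-q}+(1-q)\sum_{k\ge0}q^k\sum_{n=0}^{L_k}(1-\alpha)^n.$$

At $\alpha=1/L_k$, the difference of the $k$th inner sum, divided by $L_k$, tends to $\int_0^1(1-e^{-y})^m\,dy>0$. Since $q^kL_k\ge\lambda^{-kS}$, (12) holds again. ∎

In particular, none of the thresholds (11) can be lowered or made non-strict. The runtime example also has $\mathbb E_G\tau^{p(b)}=\infty$, although $M_\epsilon(\tau;G)<\infty$ for every $\epsilon<b$. The radius in Theorem 4.2 is therefore optimal as well.

### E. Arbitrary Criteria

The final result makes no structural assumption on the score. It is a converse to the approach of [11]: the mean and distribution of a score are both continuous only if the score is nearly finitely determined. Condition (a) below is a local analogue of quasi-continuity for sublinear expectations [2].

*Theorem 5.7:* For any score $h$ with $\phi(G)<\infty$, the following are equivalent.

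(a) The margin $\rho(h;G)$ is positive, and for every $\gamma>0$ there are $\delta>0$ and a bounded, finitely determined score $u$ such that $\mathbb P_H(|h-u|>\gamma)\le\gamma$ for all $H\in B_\delta(G)$.

(b) Both $\phi$ and the law of $h$, in the weak topology on $[0,\infty]$, are continuous at $G$.

(c) Both $\phi$ and $H\mapsto\mathbb E_He^{-h}$ are continuous at $G$.

If $h$ is an increasing limit of finitely determined scores, as are all four scores of Section III-A, then these conditions are equivalent to continuity of $\phi$ alone at $G$.

*Proof:* Assume (a). For continuous $\Phi$ on $[0,\infty]$, the difference $|\mathbb E_H\Phi(h)-\mathbb E_H\Phi(u)|$ is uniformly small on $B_\delta(G)$ when $\gamma$ is small. By (3), $\mathbb E_H\Phi(u)$ is continuous in $H$. Hence the law of $h$ is continuous at $G$. Theorems 4.1 and 4.2 give uniform integrability near $G$, and (b) follows. Clearly (b) implies (c).

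Assume (c). The margin is then positive. Fix $\gamma>0$ and define

$$\Psi(y,c)=e^{-y}-e^{-c}+e^{-c}(y-c)\qquad(y,c\ge0),$$

so that $0\le\Psi(y,c)\le|y-c|$. Choose $L$ with $(\phi(G)+1)/L<\gamma/3$. By strict convexity there is $\kappa>0$ such that $\Psi(y,c)\ge\kappa$ whenever $c\le L$ and $|y-c|>\gamma$. Choose a bounded score $u$, depending on the first $m$ coordinates for some $m$, with

$$\mathbb E_G|h-u|<\min\{1,\kappa\gamma/3\}.$$

Let $w$ be either $h$ or $e^{-h}$. For $t\in X^m$ put $d_H(t)=\mathbb E_H[w\mid t]-\mathbb E_G[w\mid t]$, with $d_H=0$ on the $\mathbb P_G$-null set where the second term is infinite. Consider the optimizer that follows $G$ for $m$ steps and then switches to $H$ exactly when $d_H(Z_1^m)>0$. It is within $\|H-G\|$ of $G$, and it raises the mean of $w$ by $\mathbb E_G[d_H(Z_1^m)_+]$. Switching when $d_H<0$ handles the negative part. Therefore (c) implies

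$$\mathbb E_G|d_H(Z_1^m)|\to0\qquad\text{as }H\to G.$$

Now $\Psi(h,u)$ equals $e^{-h}+e^{-u}h$ plus a bounded function of $Z_1^m$. It follows that

$$\mathbb E_{G\oplus_mH}\Psi(h,u)\to\mathbb E_G\Psi(h,u)<\kappa\gamma/3.$$

By (3) and Markov's inequality, for $H$ close enough to $G$,

$$\mathbb P_H(|h-u|>\gamma)\le m\|H-G\|+\mathbb P_G(u>L)+\kappa^{-1}\mathbb E_{G\oplus_mH}\Psi(h,u)\le\gamma.$$

This proves (a).

Finally, let $\phi$ be continuous at $G$, and let $u_n\uparrow h$ be finitely determined. By truncation each $u_n$ may be assumed bounded. Choose $n$ with $\mathbb E_G(h-u_n)<\gamma^2$. The same inequality holds near $G$ by continuity, and Markov's inequality gives (a). ∎

The second function in (c) cannot be dropped for general scores. Let $G$ toss a fair coin on $\{0,1\}$. Following the tests of power one described by Robbins [16], let $T$ be the first $n\ge n_0$ with $|\sum_{k\le n}Z_k-n/2|\ge n^{2/3}$. For large $n_0$, Hoeffding's inequality gives $\mathbb P_G(T<\infty)\le1/2$. Under any biased coin, $T$ is almost surely finite. Put $h=2Z_{T+1}$ if $T<\infty$ and $h=1$ otherwise. Then $|\phi(H)-1|\le2\|H-G\|$, while the probability that $h=1$ jumps at $G$.

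## VI. Discussion and Future Work

Searching the convex span of several algorithms, called convex control in [11], can now be supported for runtime as well as for fixed budgets. A positive margin makes expected runtime locally Hölder in the mixture weights. A margin above $1/4$ gives it a continuous gradient. The extremal example of Theorem 5.6 resembles a restart rule that multiplies its budget after each failure, so such rules are a natural place to look for sensitivity.

The results have two limitations. First, the margin takes every history-dependent perturbation into account. It may be very small for a standard algorithm, and performance on a particular family of algorithms may be much smoother than the worst case. Computing margins for specific algorithms is left open. Second, the conditions for continuity in objectives are sufficient but are not claimed to be necessary.

## VII. Conclusion

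Continuity of performance does not require a fixed horizon. For criteria settled at an almost surely finite stopping time, it is equivalent at points of finite performance to finiteness on a neighborhood. When the score and the stopping time have positive margins $a$ and $b$, the orders of smoothness that can be guaranteed are exactly those below $S(a,b)$.
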